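\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cP{\mathcal{P}}
\newcommand\cS{\mathcal{S}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\fC{\mathfrak{C}}
\newcommand\fR{\mathfrak{R}}

\title{Sharp Dimension-Free Rates of Shallow Neural Networks\\ for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast neural networks with one hidden layer can converge to the solution of a linear parabolic variational inequality in high dimension. The obstacle is itself such a network, of any width, with a bounded norm of Barron type, and errors are measured under the law of the underlying Brownian motion. Without the obstacle constraint, $n$ ridge functions give the error $O(n^{-1/2})$. We prove that with the constraint the worst-case error has the exact order $1/\log n$ in the Sobolev space $H^{0,1}$. The exact orders in $L^2$ and $H^{0,2}$ are $(\log n)^{-3/2}$ and $(\log n)^{-1/2}$. The upper bounds hold in all dimensions with the same constant. The lower bounds hold once the dimension exceeds a multiple of $\log n$, for a time-independent obstacle and with no restriction on the weights. We deduce that the worst-case rate is also logarithmic for American options on portfolios of puts in the Black--Scholes model.
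\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, shallow neural network, Barron class, approximation rate, optimal stopping.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} 41A25, 41A63, 65K15, 68T07, 60G40.

\section{Introduction}\label{sec:intro}

Neural networks are attractive for partial differential equations (PDEs) because their size need not grow exponentially with the dimension. \citet{ZZ} apply them to linear parabolic variational inequalities, which describe optimal stopping problems and American options. Their theory concerns the class $\fC^n(\psi)$ of networks with one hidden layer and $n$ nodes. Under assumptions on the solution and the residuals, they obtain a sequence of such networks that converges to the solution in $H^{0,1}$.

That sequence comes from the universal approximation theorem, so its width is not estimated. The high-dimensional test in \citet{ZZ} is a put on the product of up to twenty assets. In log prices this payoff is a ridge function, that is, a function of one linear form, and so is the solution at each time. We ask what happens when the payoff is a sum of ridge functions. \emph{If the obstacle is itself a network with one hidden layer, how many nodes does the solution need?} Three lines of earlier work bear on this question.

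The first is regularity theory in the function classes of \citet{Barron}, on which $n$ nodes give the error $O(n^{-1/2})$ in every dimension. \citet{EW} show that the heat equation preserves such a class and that the Dirichlet problem need not. See \citet{CLL} and \citet{Woj} for elliptic equations, \citet{Choi} for fractional parabolic equations, and \citet{FL} for Hamilton--Jacobi--Bellman equations. The positive results exploit linearity or the algebraic structure of the equation. The maximum over stopping times does not preserve sums of ridge functions, and these results do not cover it.

The second is the analysis of networks for optimal stopping. \citet{Gonon} proves that deep networks of polynomial size approximate the value function when the number of exercise dates is fixed. The depth is not restricted to one layer, and the constants depend on the number of dates. In continuous time, \citet{HPW} bound the error of a backward scheme in terms of the approximation errors of its networks, and \citet{Dam} gives error certificates for parabolic obstacle problems and shows that networks can make them small. We know of no dimension-free rate for shallow networks in this problem, and of no lower bound on their width.

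The third is depth separation. \citet{ES} and \citet{SES} exhibit radial functions that require exponentially many nodes in one hidden layer, and \citet{BGO} do so under the Gaussian measure. \citet{Bruna} obtains a separation from the rank of a flattened Hermite coefficient tensor; the link between shallow networks and these tensors is also used by \citet{MM}. We use the same rank argument. In these works the hard function is chosen freely. Here it has to solve a variational inequality whose data are easy to approximate.

In this paper we answer the question with matching upper and lower bounds. For obstacles in a ball of Barron type, the worst-case error of the best network with $n$ nodes has the exact order
\[
(\log n)^{-3/2}\ \text{ in } L^2,\qquad (\log n)^{-1}\ \text{ in } H^{0,1},\qquad (\log n)^{-1/2}\ \text{ in } H^{0,2},
\]
whenever the dimension $d$ is at least $C\log n$. The upper bounds hold for every $d$. Thus the width that guarantees accuracy $\epsilon$ in $H^{0,1}$ in all dimensions is $\exp(\Theta(1/\epsilon))$.

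The difficulty in the upper bound is that the solution has discontinuous second derivatives and may depend on arbitrarily many variables. We order the variables so that the obstacle depends less and less on the later ones. We then show that the total variation of the Lagrange multiplier in the later variables is equally small. This is a directional, dimension-free version of an estimate of \citet{BK}. An inequality of \citet{Pisier} and \citet{Ledoux} converts it into decay of Hermite coefficients, as in \citet{KOS}.

The difficulty in the lower bound is the smooth fit of the solution to the obstacle, which rules out a kink. We use the fact that the squared radius of a Brownian motion in high dimension is almost deterministic. As a result, smooth fit can take place in a thin layer. We construct an obstacle for which this layer is explicit and is as hard to approximate as the upper bound allows.

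Our contributions are the regularity estimate in Theorem~\ref{thm:tail}, the dimension-free rates in Theorem~\ref{thm:upper}, and the example in Theorem~\ref{thm:lower}, in which an obstacle with $O(d^3)$ nodes has a solution that needs $e^{cd}$ nodes. Together they give the exact orders in Theorem~\ref{thm:main}. Section~\ref{sec:model} sets up the problem and Section~\ref{sec:rates} states these results. Section~\ref{sec:app} treats American options. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\medskip
{\bf Notations}. A horizon $T>0$ and a discount rate $r\ge0$ are fixed. The positive constants $c,C,d_0$ depend only on $T$ and $r$, and $c,C$ may change from line to line. We write $W$ for a standard Brownian motion in $\bR^d$ and $|\cdot|$ for the Euclidean norm of a vector or tensor. For $j\ge0$ and a multi-index $\alpha$, set
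\[
\nabla_j:=(\partial_{x_i})_{2^j\le i\le d},\qquad |\alpha|_j:=\sum_{2^j\le i\le d}\alpha_i,\qquad |\alpha|:=|\alpha|_0 .
\]

{\bf Gaussian Sobolev spaces}. Let $v_t:=1+T-t$ and $\mu_t:=N(0,v_tI_d)$. This is the law, when the time to maturity is $t$, of a Brownian motion started from a standard normal vector. For $\ell=0,1,2$, the space $H^{0,\ell}$ has the norm
\[
\|f\|_\ell^2:=\sum_{k=0}^{\ell}\int_0^T\!\!\int_{\bR^d}|D_x^kf|^2\,d\mu_t\,dt .
\]

{\bf Hermite expansions}. Let $h_\alpha$ be the orthonormal Hermite polynomials for $N(0,I_d)$. Put $e_\alpha(t,x):=h_\alpha(x/\sqrt{v_t})$ and $f_\alpha(t):=\int fe_\alpha\,d\mu_t$, and write $\|f_\alpha\|$ for the norm in $L^2(0,T)$. The derivative $\partial_{x_i}$ lowers $\alpha_i$ by one and multiplies by $(\alpha_i/v_t)^{1/2}$. Hence
\begin{equation}\label{eq:norms}
c\|f\|_\ell^2\le\sum_\alpha(1+|\alpha|)^\ell\|f_\alpha\|^2\le C\|f\|_\ell^2 .
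\end{equation}
At each time, $\Pi_k$ denotes the orthogonal projection onto the span of $\{e_\alpha:|\alpha|=k\}$.

\section{Model Formulation and Network Classes}\label{sec:model}

Let $\cG[u]:=\partial_tu-\frac12\Delta u+ru$. We study
\begin{equation}\label{eq:VI}
\begin{cases}
\min\{\cG[u],\,u-g\}=0 & \text{in }(0,T)\times\bR^d,\\
u(0,\cdot)=g(0,\cdot) & \text{in }\bR^d .
\end{cases}
\end{equation}
Constant drifts and covariance matrices reduce to this case by an affine change of variables, see Section~\ref{sec:app}. By the solution of \eqref{eq:VI} we mean the value function
\begin{equation}\label{eq:value}
u_g(t,x):=\sup_{\tau\le t}\bE\big[e^{-r\tau}g(t-\tau,x+W_\tau)\big],
\end{equation}
where $\tau$ runs over stopping times. The link between \eqref{eq:VI} and \eqref{eq:value} is classical, see \citet{JLL}, and our proofs use only \eqref{eq:value}.

\begin{assumption}\label{as:g}
There are a probability measure $\pi$ and a measurable family $(\omega_\zeta,\phi_\zeta)$ such that
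\[
g(t,x)=\int\phi_\zeta(t,\omega_\zeta\cdot x)\,\pi(d\zeta),\qquad |\omega_\zeta|\le1,
\]
and the derivatives $\partial_t^i\partial_z^k\phi_\zeta(t,z)$ with $2i+k\le3$ are continuous and bounded by $1$ on $[0,T]\times\bR$.
\end{assumption}

Denote by $\cB_d$ the set of these obstacles. It is invariant under rotations. It contains the spectral Barron ball of order three, that is, the real functions $\int e^{i\xi\cdot x}\lambda(d\xi)$ with $\int(1+|\xi|)^3|\lambda|(d\xi)\le1$.

The networks of \citet{ZZ} form the set
\[
\fC^n(\psi):=\Big\{\sum_{i=1}^n\beta_i\,\psi(a_{0,i}t+a_i\cdot x+c_i):\ \beta_i,a_{0,i},c_i\in\bR,\ a_i\in\bR^d\Big\}.
\]

\begin{assumption}\label{as:psi}
The activation $\psi$ is smooth and nonconstant, and $\psi$ and each of its derivatives are bounded.
\end{assumption}

The functions $\tanh$ and $\cos$ and the logistic function are examples. The lower bounds hold for a larger class. Let $\fR^n$ consist of all measurable $f$ such that, for almost every $t$, $f(t,\cdot)$ is a sum of $n$ ridge functions $\varphi_i(\omega_i\cdot x)\in L^2(\mu_t)$. Both $\varphi_i$ and $\omega_i$ may depend on $t$. This class contains $\fC^n(\psi)$ for every measurable $\psi$ of polynomial growth, including ReLU. It also covers schemes with a separate shallow network at each time step.

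\begin{remark}\label{rem:linear}
Without the constraint $u\ge g$, the solution is $e^{-rt}\bE g(0,x+W_t)$. For $g\in\cB_d$ this is a mixture of elements of $\fR^1$ that are bounded in $H^{0,2}$. Sampling $n$ of them gives an element of $\fR^n$ with error at most $Cn^{-1/2}$ in $H^{0,2}$. This is the argument of \citet{Barron} and \citet{EW}, and it is the benchmark for what follows.
\end{remark}

\section{Sharp Rates of Neural Network Approximations}\label{sec:rates}

\subsection{Upper Bounds in All Dimensions}

We begin with a regularity estimate. It gives decay both in the degree and in the position of the variables, with a constant that does not depend on $d$.

\begin{theorem}\label{thm:tail}
Let $g\in\cB_d$ and $u=u_g$. After an orthogonal change of the space variables,
\begin{equation}\label{eq:tail}
\sum_{|\alpha|_j\ge K}|\alpha|^2\|u_\alpha\|^2\le\frac{C}{\sqrt{2^jK}}\qquad\text{for all integers } j\ge0\text{ and real }K\ge1 .
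\end{equation}
Moreover, $\|u\|_2\le C$, each $u_\alpha$ belongs to $H^1(0,T)$, and $\sum_\alpha\|u_\alpha'\|^2\le C$.
\end{theorem}
\begin{proof}
See \ref{pf:tail}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:psi} hold. For all $d\ge1$, $n\ge2$ and $g\in\cB_d$ there is $f\in\fC^n(\psi)$ such that
\[
\|u_g-f\|_\ell\le C(\log n)^{-(3-\ell)/2},\qquad \ell=0,1,2 .
\]
\end{theorem}
\begin{proof}
See \ref{pf:upper}.
\end{proof}

\subsection{Lower Bounds in High Dimensions}

\begin{theorem}\label{thm:lower}
For every $d\ge d_0$ there is a time-independent obstacle
\[
g_d(x)=\sum_{i=1}^{M}\beta_i\cos(\xi_i\cdot x),\qquad M\le Cd^3,\quad|\xi_i|\le3,\quad\sum_i|\beta_i|\le\frac1{27},
\]
which belongs to $\cB_d$, such that for all $n\le e^{cd}$ and all $f\in\fR^n$,
\[
\|u_{g_d}-f\|_\ell\ge c\,d^{-(3-\ell)/2},\qquad\ell=0,1,2 .
\]
\end{theorem}
\begin{proof}
See \ref{pf:lower}.
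\end{proof}

The European option with this payoff has the value $\sum_i\beta_ie^{-(r+|\xi_i|^2/2)t}\cos(\xi_i\cdot x)$, which lies in $\fR^M$. The exponential width is therefore caused by early exercise. Theorems~\ref{thm:upper} and~\ref{thm:lower} lead to our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:psi} hold. For $n\ge2$, $d\ge C\log n$ and $\ell=0,1,2$,
\[
c(\log n)^{-(3-\ell)/2}\le\sup_{g\in\cB_d}\ \inf_{f\in\fC^n(\psi)}\|u_g-f\|_\ell\le C(\log n)^{-(3-\ell)/2}.
\]
The same bounds hold with $\fR^n$ in place of $\fC^n(\psi)$.
\end{theorem}
\begin{proof}
See \ref{pf:main}.
\end{proof}

\begin{remark}
The lower bound applies to every loss function and training method. The upper bound is an existence statement. It does not bound the weights or assert that training finds the network.
\end{remark}

\section{Application to American Options on Portfolios of Puts}\label{sec:app}

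Let the log prices of $d$ assets follow $X_s=X_0+bs+\sigma W_s$, with $b\in\bR^d$ and $\sigma$ invertible. We sample the initial state from $N(x_0,\sigma\sigma^\top)$. Put $\chi(z):=(1-e^z)^+$, and let $\cP$ be the set of all finite sums
\[
G(x)=\sum_i\beta_i\,\chi(a_i\cdot x-k_i),\qquad\sum_i|\beta_i|\le1,\quad|\sigma^\top a_i|\le1,\quad|a_i\cdot b|\le1,\quad k_i\in\bR .
\]
These are long and short positions in puts on geometric baskets with bounded volatility and drift. The portfolio is exercised as a whole, at the latest at $T$, so its value is
\[
V_G(s,x):=\sup_{s\le\tau\le T}\bE\big[e^{-r(\tau-s)}G(X_\tau)\mid X_s=x\big].
\]
Define the worst-case pricing error
\[
\cE_n:=\sup_{G\in\cP}\ \inf_{f\in\fC^n(\psi)}\Big(\int_0^T\bE|V_G(s,X_s)-f(s,X_s)|^2\,ds\Big)^{1/2}.
\]

\begin{theorem}\label{thm:puts}
Let Assumption~\ref{as:psi} hold and let $n\ge3$. Then $\cE_n\le C(\log n)^{-1/2}$ in every dimension. If $d\ge C\log n$, then
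\[
\cE_n\ge c(\log n)^{-3/2}(\log\log n)^{-1/2}.
\]
The constants do not depend on $d$, $b$, $\sigma$ or $x_0$.
\end{theorem}
\begin{proof}
See \ref{pf:puts}.
\end{proof}

\begin{example}
The product put in Example~2 of \citet{ZZ} has one term, with $a_1=(1,\dots,1)$, $|\sigma^\top a_1|=0.2\sqrt d$ and $a_1\cdot b=0.03d$. It belongs to $\cP$ in all the dimensions $d\le20$ tested there, and its value is a single ridge function at each time. Theorem~\ref{thm:puts} shows that no algebraic rate holds uniformly in the dimension for portfolios of such puts.
\end{example}

\section{Proofs}\label{sec:proofs}

Given $(t,x)$, write $Z_s:=(t-s,x+W_s)$. For bounded continuous $F$, set
\[
\cS[F](t,x):=\bE\int_0^te^{-rs}F(Z_s)\,ds .
\]
If $X\sim\mu_t$ is independent of $W$, then $X+W_{t-s}\sim\mu_s$, and corresponding coordinates of these two vectors have correlation $(v_t/v_s)^{1/2}$. Mehler's formula therefore gives
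\begin{equation}\label{eq:duhamel}
\cS[F]_\alpha(t)=\int_0^te^{-r(t-s)}(v_t/v_s)^{|\alpha|/2}F_\alpha(s)\,ds .
\end{equation}
Since $v_t/v_s\le e^{-(t-s)/(1+T)}$, Young's inequality yields
\begin{equation}\label{eq:maxreg}
\|\cS[F]\|_0\le T\|F\|_0,\qquad|\alpha|\,\|\cS[F]_\alpha\|\le2(1+T)\|F_\alpha\| .
\end{equation}
If $g\in C^{1,2}$ is bounded with bounded derivatives and $\tau\le t$ is a stopping time, then
\begin{equation}\label{eq:dynkin}
g(t,x)=\bE\Big[e^{-r\tau}g(Z_\tau)+\int_0^\tau e^{-rs}\cG[g](Z_s)\,ds\Big].
\end{equation}
For two such obstacles this implies $|u_g-u_{\tilde g}|\le|g-\tilde g|+\cS\big[|\cG[g-\tilde g]|\big]$. Consequently
\begin{equation}\label{eq:stab}
\|u_g-u_{\tilde g}\|_0\le\|g-\tilde g\|_0+T\|\cG[g-\tilde g]\|_0 .
\end{equation}
We also use that $u_{\lambda g}=\lambda u_g$ for $\lambda>0$ and that $\sup|u_g-u_{\tilde g}|\le\sup|g-\tilde g|$.

\subsection{Proof of Theorem \ref{thm:tail}}\label{pf:tail}

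We first choose the coordinates by the sampling argument of Maurey, as used in \citet{Barron}.

\begin{lemma}\label{lem:coord}
There are orthonormal coordinates in which $\|\nabla_jg\|_2+\|\nabla_j\cG[g]\|_0\le C2^{-j/2}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
The pair $(\nabla g,\nabla\cG[g])$ is the $\pi$-mean of pairs $(A_\zeta\omega_\zeta,B_\zeta\omega_\zeta)$ with scalar functions $A_\zeta,B_\zeta$. By Assumption~\ref{as:g}, these pairs have norm at most $C$ in the Hilbert space $(H^{0,2})^d\times(H^{0,0})^d$. This proves the case $j=0$.

The average of $k$ independent samples has mean square error at most $C/k$. Fix a sample that achieves this bound. Projection onto the orthogonal complement of its $k$ directions annihilates the average. So the projection of $(\nabla g,\nabla\cG[g])$ has norm at most $Ck^{-1/2}$.

List the directions obtained for $k=1,2,4,\dots$ in this order. Orthonormalize them, omit dependent ones, and complete to a basis. If $2^j\le d$, the directions for $k=2^{j-1}$ lie in the span of the first $2^j-1$ basis vectors, and the bound follows. If $2^j>d$, there is nothing to prove.
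\end{proof}

Next we penalize. Let $B:=2+r$, so that $|\cG[g]|\le B$. For $\eta>0$, take a smooth nonincreasing function $\beta$ with $\beta=B$ on $(-\infty,0]$ and $\beta=0$ on $[\eta,\infty)$. Picard iteration gives a unique bounded continuous solution of
\begin{equation}\label{eq:pen}
w=\cS[F],\qquad F:=\beta(w)-\cG[g].
\end{equation}
Note that $|F|\le2B$. By the smoothing property of the heat kernel, $w$ has a bounded continuous spatial gradient, and hence so does $F$. Put $u^\eta:=g+w$.

\begin{lemma}\label{lem:pen}
We have $u\le u^\eta\le u+\eta$. Uniformly in $\eta$,
\begin{equation}\label{eq:BV}
\int_0^T\!\!\int|\nabla_jF|\,d\mu_t\,dt\le C2^{-j/2}.
\end{equation}
\end{lemma}
\begin{proof}
By the strong Markov property, for every stopping time $\tau\le t$,
\[
w(t,x)=\bE\Big[e^{-r\tau}w(Z_\tau)+\int_0^\tau e^{-rs}F(Z_s)\,ds\Big].
\]
Suppose $w(t,x)<0$, and stop when $w(Z_s)$ first vanishes. This happens by time $t$ because $w(0,\cdot)=0$. Since $F\ge0$ on $\{w\le0\}$, we get a contradiction. Thus $w\ge0$. Adding \eqref{eq:dynkin} gives
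\[
u^\eta(t,x)=\bE\Big[e^{-r\tau}(g+w)(Z_\tau)+\int_0^\tau e^{-rs}\beta(w(Z_s))\,ds\Big].
\]
As $\tau$ is arbitrary, $u^\eta\ge u$. Stopping when first $w(Z_s)\le\eta$ gives $u^\eta\le u+\eta$.

Let $q:=-\beta'(w)\ge0$. Differentiating \eqref{eq:pen}, we find $\nabla_jw=\cS\big[-q\nabla_jw-\nabla_j\cG[g]\big]$. Let $y$ be the bounded solution of $y=\cS\big[-qy+|\nabla_j\cG[g]|\big]$. The Feynman--Kac formula for these two linear equations shows that
\[
|\nabla_jw(t,x)|=\Big|\bE\int_0^te^{-\int_0^s(r+q(Z_{s'}))\,ds'}\,\nabla_j\cG[g](Z_s)\,ds\Big|\le y(t,x).
\]
Now \eqref{eq:duhamel} with $\alpha=0$ and $t=T$ gives
\[
0\le\int y(T,\cdot)\,d\mu_T=\int_0^Te^{-r(T-s)}\int\big(|\nabla_j\cG[g]|-qy\big)\,d\mu_s\,ds .
\]
Since $|\nabla_j\beta(w)|\le qy$, the left side of \eqref{eq:BV} is at most $(1+e^{rT})\sqrt T\,\|\nabla_j\cG[g]\|_0$. Lemma~\ref{lem:coord} completes the proof.
\end{proof}

We now apply the rotation argument of \citet{Pisier}. Fix $t$, and let $X,Y\sim\mu_t$ be independent. Define $X^\theta$ by replacing $X_i$ with $X_i\cos\theta+Y_i\sin\theta$ for $i\ge2^j$. Then $X^\theta\sim\mu_t$. Its derivative in $\theta$ is independent of $X^\theta$ and has independent $N(0,v_t)$ entries in the coordinates $i\ge2^j$. Therefore
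\begin{align*}
2\sum_\alpha\big(1-(\cos\theta)^{|\alpha|_j}\big)F_\alpha(t)^2&=\bE|F(t,X^\theta)-F(t,X)|^2\\
&\le4B\,\bE|F(t,X^\theta)-F(t,X)|\le4B\theta\sqrt{v_t}\int|\nabla_jF|\,d\mu_t .
\end{align*}
Take $\theta=K^{-1/2}\le1$. Then $(\cos\theta)^{|\alpha|_j}\le e^{-1/2}$ whenever $|\alpha|_j\ge K$. Integrating in $t$ and using \eqref{eq:maxreg} and \eqref{eq:BV}, we obtain
\[
\sum_{|\alpha|_j\ge K}|\alpha|^2\|w_\alpha\|^2\le C\sum_{|\alpha|_j\ge K}\|F_\alpha\|^2\le\frac C{\sqrt{2^jK}} .
\]
For the obstacle, \eqref{eq:norms} and Lemma~\ref{lem:coord} give
\[
\sum_{|\alpha|_j\ge K}|\alpha|^2\|g_\alpha\|^2\le\frac1K\sum_\alpha|\alpha|_j|\alpha|^2\|g_\alpha\|^2\le\frac CK\|\nabla_jg\|_2^2\le\frac C{2^jK}.
\]
So \eqref{eq:tail} holds for $u^\eta$. The case $j=0$, $K=1$, together with $|u^\eta|\le C$, shows that $\|u^\eta\|_2\le C$.

Finally, $g_\alpha'=\cG[g]_\alpha-(r+|\alpha|/(2v_t))g_\alpha$. This follows by differentiating $g_\alpha(t)=\bE[g(t,\sqrt{v_t}N)h_\alpha(N)]$, where $N$ is standard normal, and using that $-v_t\Delta+x\cdot\nabla$ is symmetric in $L^2(\mu_t)$ with eigenvalue $|\alpha|$ on $e_\alpha$. Adding the derivative of \eqref{eq:duhamel} gives
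\[
(u^\eta_\alpha)'=\beta(w)_\alpha-\Big(r+\frac{|\alpha|}{2v_t}\Big)u^\eta_\alpha ,
\]
so $\sum_\alpha\|(u_\alpha^\eta)'\|^2\le C$. Since $u^\eta\to u$ uniformly, all these bounds pass to $u$ by Fatou's lemma and weak lower semicontinuity. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

The norms and the class $\fC^n(\psi)$ are invariant under rotations, so we work in the coordinates of Theorem~\ref{thm:tail}. Let $D=2^J$ with an integer $J\ge1$. We construct a network with at most $e^{CD}$ nodes and errors at most $CD^{-(3-\ell)/2}$. Define
\[
K_j:=\begin{cases}D\,4^{J-j},&0\le j\le J,\\ D\,2^{-(j-J)/6},&J<j\le7J,\end{cases}
\qquad
\Lambda:=\{\alpha:|\alpha|_j<K_j\text{ for }0\le j\le7J\},
\]
and put $u_\Lambda:=\sum_{\alpha\in\Lambda}u_\alpha e_\alpha$. The set $\Lambda$ is closed under lowering entries. Note that $K_0=D^3$ and $K_{7J}=1$.

\begin{lemma}\label{lem:index}
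We have $\|u-u_\Lambda\|_\ell\le CD^{-(3-\ell)/2}$ and $\#\Lambda\le e^{CD}$.
\end{lemma}
\begin{proof}
If $|\alpha|_j\ge K_j$, then $(1+|\alpha|)^\ell\le4K_j^{\ell-2}|\alpha|^2$. By \eqref{eq:norms} and \eqref{eq:tail},
\[
\|u-u_\Lambda\|_\ell^2\le C\sum_{j=0}^{7J}K_j^{\ell-5/2}2^{-j/2}\le CD^{\ell-3}\Big(\sum_{j\le J}2^{-(J-j)/2}+\sum_{j>J}2^{-(j-J)/12}\Big)\le CD^{\ell-3}.
\]
For $\alpha\in\Lambda$, the entries with $i\ge2^{7J}$ vanish. The entries with $2^j\le i<2^{j+1}$ have sum less than $K_j$, so they can be chosen in at most $\binom{2^j+\lfloor K_j\rfloor}{2^j}$ ways. The logarithm of this number is at most $a\log(2ea'/a)$, where $a$ and $a'$ are the smaller and the larger of $2^j$ and $K_j$. Here $a\le D2^{-|j-J|/6}$ and $a'/a\le8^{|j-J|}$. Hence
\[
\log\#\Lambda\le CD\sum_j(1+|j-J|)2^{-|j-J|/6}\le CD.\qedhere
\]
\end{proof}

We next replace $u_\Lambda$ by a polynomial in $(t,x)$. Let $p_\alpha$ be the orthogonal projection of $u_\alpha$ in $L^2(0,T)$ onto polynomials of degree at most $D^5$. The standard estimate for Legendre series gives $\|u_\alpha-p_\alpha\|\le CD^{-5}\|u_\alpha'\|$. Let $q_D$ be the Taylor polynomial of degree $D$ of $v_t^{-1/2}$ at $t=0$. This series has positive coefficients and radius $1+T$, so $\lambda(t):=\sqrt{v_t}\,q_D(t)$ satisfies $0\le\lambda\le1$ and $1-\lambda\le Ce^{-cD}$ on $[0,T]$. Set
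\[
p(t,x):=\sum_{\alpha\in\Lambda}p_\alpha(t)\lambda(t)^{|\alpha|}e_\alpha(t,x).
\]
Since $|\alpha|<D^3$ on $\Lambda$, Theorem~\ref{thm:tail} and \eqref{eq:norms} give
\[
\|p-u_\Lambda\|_2\le CD^3\big(D^{-5}+D^3e^{-cD}\big)\le CD^{-2}.
\]
The function $v_t^{|\alpha|/2}e_\alpha$ is a combination of the terms $v_t^{(|\alpha|-|\alpha'|)/2}x^{\alpha'}$ with $\alpha'\le\alpha$ and $|\alpha|-|\alpha'|$ even. So $p$ is a polynomial in $z=(t,x)$ with exponents in $\Lambda':=\{0,\dots,3D^5\}\times\Lambda$.

We pass to a network by finite differences in the weights, following \citet{Mhaskar}. Since $\psi$ is not a polynomial, for each $k$ there is $b_k$ with $\psi^{(k)}(b_k)\ne0$. Let $\gamma\in\Lambda'$ and $k=|\gamma|$, and let the list $i_1,\dots,i_k$ contain each index $i$ exactly $\gamma_i$ times. Then
\[
\epsilon^{-k}\sum_{\gamma'\le\gamma}(-1)^{k-|\gamma'|}\binom{\gamma}{\gamma'}\psi(b_k+\epsilon\gamma'\cdot z)=z^\gamma\int_{[0,1]^k}\psi^{(k)}\Big(b_k+\epsilon\sum_{l=1}^ks_lz_{i_l}\Big)ds .
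\]
By Assumption~\ref{as:psi} and dominated convergence, the right side tends to $\psi^{(k)}(b_k)z^\gamma$ in $H^{0,2}$ as $\epsilon\to0$. Hence $p$ is a limit in $H^{0,2}$ of networks with the nodes $\psi(b_k+\epsilon\gamma'\cdot z)$, where $k\le4D^5$ and $\gamma'\in\Lambda'$. Their number is at most $e^{C_1D}$ for a constant $C_1=C_1(T,r)$.

Given $n$, choose the largest $D=2^J$ with $e^{C_1D}\le n$. If there is none, then $n$ is bounded and $f=0$ suffices, because $\|u\|_2\le C$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Throughout, $d$ is large and $m:=d/2-1$. We first construct a radial obstacle. On time-independent functions of $\rho=|x|^2/d$, the operator $-\cG$ acts as
\[
\cA\varphi:=\frac{2\rho}d\varphi''+\varphi'-r\varphi=\frac2d\rho^{1-d/2}(\rho^{d/2}\varphi')'-r\varphi .
\]
Fix $0<\delta<T/2$ with $r(e^{2\delta}-1)<2$, and put
\[
\rho_1:=1+T-2\delta,\qquad\rho_2:=1+T-\delta,\qquad\rho_3:=1+T+\delta,\qquad y_i:=e^{-\rho_i}.
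\]
Let $H$ be the multiple of the resolvent kernel $\int_0^\infty s^{-d/2}e^{-rs-d\rho/(2s)}\,ds$ with $H'(\rho_1)=-1$. Then $H>0$ and $\cA H=0$ on $(0,\infty)$. The substitution $s=\rho/\Gamma$ gives
\[
H(\rho)=A_d(\rho/\rho_1)^{-m}\Phi_d(\rho),\qquad\Phi_d(\rho):=\bE e^{-r\rho/\Gamma},
\]
where $A_d$ is a constant and $\Gamma$ has the gamma law with shape $m$ and scale $2/d$. Since $\bE\Gamma^{-2}\le C$, we have $c\le\Phi_d\le1$ and $|\Phi_d'|+|\Phi_d''|\le C$ on $[\rho_1,\rho_2]$. The normalization then implies $mA_d\Phi_d(\rho_1)\to\rho_1$ as $d\to\infty$. It follows that $H(\rho_1)$, $H(\rho_2)$ and $H'(\rho_2)$ tend to zero, and that
\begin{equation}\label{eq:H}
|H''(\rho)|\le Cd(\rho/\rho_1)^{-m}\ \text{ on }[\rho_1,\rho_2],\qquad mH(\rho_1+z/m)\to\rho_1e^{-z/\rho_1}
\end{equation}
uniformly for $z\in[0,1]$.

Let $P_d$ be the cubic polynomial for which $Q(\rho):=P_d(e^{-\rho})$ has the same values and first derivatives as $H$ at $\rho_1$ and $\rho_2$. The interpolation data converge, so the coefficients of $P_d$ converge to those of
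\[
P(y):=\frac{(y-y_1)(y-y_2)^2}{y_1(y_1-y_2)^2}.
\]
Define $U:=H$ on $[\rho_1,\rho_2]$ and $U:=Q$ elsewhere on $[0,\infty)$. Then $U\in C^1$, $|U|\le C$, and $U''$ is bounded and piecewise continuous. Set
\[
g^*(x):=Q(|x|^2/d),\qquad\bar u(x):=U(|x|^2/d).
\]

\begin{lemma}\label{lem:explicit}
We have $\|u_{g^*}-\bar u\|_0\le Ce^{-cd}$.
\end{lemma}
\begin{proof}
As $d\to\infty$, $\cA Q$ converges in $C^1[0,\rho_3]$ to $-(yP'+rP)(y)$ with $y=e^{-\rho}$. The cubic $yP'+rP=y^{1-r}(y^rP)'$ has a positive leading coefficient and three simple zeros: one in $(y_2,y_1)$, one at $y_2$, and one in $[0,y_2)$. The last one is less than $y_3$, because for $y_3\le y<y_2$,
\[
\frac{yP'(y)}{P(y)}+r\le r-\frac{2y}{y_2-y}\le r-\frac2{e^{2\delta}-1}<0 .
\]
So for large $d$, $\cA Q$ has exactly two zeros in $[0,\rho_3]$ and is negative at both endpoints.

Put $Y:=1-Q/H$. It has double zeros at $\rho_1$ and $\rho_2$, and
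\[
-\cA Q=\cA(HY)=\frac2d\rho^{1-d/2}H^{-1}\big(\rho^{d/2}H^2Y'\big)'.
\]
By Rolle's theorem, $Y'$ has three zeros in $[\rho_1,\rho_2]$, so both zeros of $\cA Q$ lie in $(\rho_1,\rho_2)$. Thus $\cA Q<0$ on $[0,\rho_1]\cup[\rho_2,\rho_3]$, and in particular $Y''(\rho_1)>0$. A zero of $Y$ in $(\rho_1,\rho_2)$ would produce a third zero of $\cA Q$. Hence $Y>0$ there. We have shown that
\[
U\ge Q,\qquad\cA U\le0\ \text{ a.e. on }[0,\rho_3],\qquad\cA U=0\ \text{ on }(\rho_1,\rho_2).
\]

Let $R_s:=|x+W_s|^2/d$, and let $\tau_3$ be the first time that $R_s\ge\rho_3$. It\^o's formula applies to $U$ and shows that $e^{-rs}U(R_s)$, stopped at $\tau_3$, is a supermartingale. Since $Q\le U$ and $|U|\le C$,
\[
u_{g^*}(t,x)\le\bar u(x)+C\,\bP(\tau_3\le t).
\]
Let $\tau^*$ be the first time that $R_s\notin(\rho_1,\rho_2)$. The same process stopped at $\tau^*$ is a martingale, and $U(R_{\tau^*})=Q(R_{\tau^*})$. Using $\tau^*\wedge t$ in \eqref{eq:value}, we get
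\[
u_{g^*}(t,x)\ge\bar u(x)-C\,\bP(\tau^*>t)\ge\bar u(x)-C\,\bP(R_t\le\rho_2).
\]
Now let $x\sim\mu_t$. Then $R_t$ is $(1+T)/d$ times a chi-square variable with $d$ degrees of freedom, and $\rho_2<1+T<\rho_3$. Chernoff's bound and Doob's inequality for exponentials of the submartingale $R_s$ show that both events have probability at most $e^{-cd}$. The lemma follows by Jensen's inequality.
\end{proof}

The next lemma measures the effect of the layer of width $1/m$ at $\rho_1$.

\begin{lemma}\label{lem:layer}
There is $\kappa=\kappa(T,r)\in(0,\frac12]$ such that, for integers $1\le K\le\kappa d$ and times $t$ with $|v_t-\rho_1|\le d^{-1/2}$,
\[
\sum_{k\ge K}\|\Pi_{2k}\bar u\|_{L^2(\mu_t)}^2\ge c\,d^{-5/2}.
\]
\end{lemma}
\begin{proof}
Under $\mu_t$, the variable $\rho$ has the gamma density $\varpi$ with shape $d/2$ and scale $\theta:=2v_t/d$. By Stirling's formula, $\varpi\le C\sqrt d$ everywhere and $\varpi\ge c\sqrt d$ on $I:=[\rho_1-1/m,\rho_1+1/m]$. By \eqref{eq:H} and $|Q''|\le C$,
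\[
\int_0^\infty\rho^2|U''|^2\varpi\,d\rho\le Cd^{3/2}.
\]
Expand $U=\sum_kc_kL_k$ in the orthonormal Laguerre polynomials for $\varpi$, and put $p:=\sum_{k<K}c_kL_k$. Orthogonal projection onto polynomials in $x$ of degree less than $2K$ commutes with rotations, so it maps $\bar u$ to $p(|x|^2/d)$. The sum in the statement therefore equals $\int|U-p|^2\varpi\,d\rho$.

The Laguerre polynomials satisfy
\[
(-1)^i\big(\rho^i\varpi L_k^{(i)}\big)^{(i)}=\theta^{-i}k(k-1)\cdots(k-i+1)\,\varpi L_k .
\]
Integration by parts and Bessel's inequality in $L^2(\rho^2\varpi)$ give
\[
\int\rho^3|p'''|^2\varpi\,d\rho=\theta^{-3}\sum_{k<K}k(k-1)(k-2)c_k^2\le\frac K\theta\int\rho^2|U''|^2\varpi\,d\rho\le CKd^{5/2}.
\]
For a function $\varphi$, write $\varphi^\sharp(z):=m[\varphi(\rho_1+z/m)-U(\rho_1)]+z$ for $|z|\le1$. Then
\begin{equation}\label{eq:third}
\int_{-1}^1|(p^\sharp)'''|^2\,dz=m^{-3}\int_I|p'''|^2\,d\rho\le CK/d\le C\kappa .
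\end{equation}
On the other hand, $Q'(\rho_1)=-1$ and \eqref{eq:H} show that $U^\sharp$ converges uniformly to
\[
\big[\rho_1(e^{-z/\rho_1}-1)+z\big]\mathbf 1_{\{z>0\}} .
\]
This function is not a polynomial. So for large $d$, the distance in $L^2(-1,1)$ from $U^\sharp$ to the quadratic polynomials is at least $2c_1$, where $c_1=c_1(T,r)>0$. By \eqref{eq:third} and Taylor's formula, the corresponding distance for $p^\sharp$ is at most $c_1$ if $\kappa$ is small. Hence
\[
m^3\int_I|U-p|^2\,d\rho=\int_{-1}^1|U^\sharp-p^\sharp|^2\,dz\ge c_1^2 .
\]
The claim follows because $\varpi\ge c\sqrt d$ on $I$.
\end{proof}

We now use the rank argument mentioned in the introduction.

\begin{lemma}\label{lem:rank}
Let $K\le d/2$ be even and $n\le\frac12(4/3)^{K/2}$. Let $\varphi\in L^2(\mu_t)$ be radial, and let $f$ be a sum of $n$ ridge functions in $L^2(\mu_t)$. Then
\[
\|\Pi_{2k}(\varphi-f)\|_{L^2(\mu_t)}^2\ge\tfrac12\|\Pi_{2k}\varphi\|_{L^2(\mu_t)}^2\qquad\text{for all }k\ge K .
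\]
\end{lemma}
\begin{proof}
The range of $\Pi_{2k}$ is isometric to the space of symmetric tensors of order $2k$. For a unit vector $\omega$, the isometry sends the normalized Hermite polynomial of degree $2k$ in $\omega\cdot x/\sqrt{v_t}$ to $\omega^{\otimes2k}$. Regard these tensors as $d^k\times d^k$ matrices. Then $\Pi_{2k}f$ has rank at most $n$. By rotation invariance, $\Pi_{2k}\varphi$ is a multiple of
\[
S:=\bE\big[\Theta^{\otimes k}(\Theta^{\otimes k})^\top\big],
\]
where $\Theta$ is uniform on the unit sphere.

Put $a_k:=\bE|\Theta_1|^k$, so that $|S|^2=a_{2k}$. The nonzero eigenvalues of $S$ are those of the integral operator on the sphere with kernel $(\omega\cdot\omega')^k$. By Schur's test they are at most $a_k$. If $N$ has rank at most $n$ and $E$ is the orthogonal projection onto its range, then
\[
|S-N|^2\ge|S|^2-|ES|^2\ge|S|^2\big(1-n\,a_k^2/a_{2k}\big).
\]
The function $k\mapsto\log a_k$ is convex, so $a_k^2/a_{2k}$ is nonincreasing. Since $a_{2l}=\prod_{i<l}(2i+1)/(d+2i)$,
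\[
\frac{a_K^2}{a_{2K}}=\prod_{i<K/2}\frac{2i+1}{2i+1+K}\cdot\frac{d+2i+K}{d+2i}\le\Big(\frac12\cdot\frac32\Big)^{K/2}.
\]
Thus $n\,a_k^2/a_{2k}\le\frac12$ for $k\ge K$.
\end{proof}

Take $K:=2\lfloor\kappa d/2\rfloor$ and $\Pi:=\sum_{k\ge K}\Pi_{2k}$. Since $1<\rho_1<1+T$, the times in Lemma~\ref{lem:layer} form a subinterval of $(0,T)$ of length $2d^{-1/2}$. Lemmas~\ref{lem:layer} and~\ref{lem:rank} give $c_2=c_2(T,r)>0$ such that
\begin{equation}\label{eq:high}
\|\Pi(\bar u-f)\|_0\ge2c_2d^{-3/2}\qquad\text{for all }f\in\fR^n,\ n\le e^{cd}.
\end{equation}

It remains to replace $g^*$ by a finite network. Write $P_d(y)=\sum_{k=0}^3\lambda_ky^k$. Let $k$ be uniform on $\{0,1,2,3\}$, let $\xi\sim N(0,2kI_d/d)$ given $k$, and put $A:=4\lambda_k$. Then
\[
g^*(x)=\bE[A\cos(\xi\cdot x)],\qquad|A|\le C,\qquad\bE|\xi|^4\le C,\qquad\bP(|\xi|>3)\le e^{-cd}.
\]
With independent copies $(A_i,\xi_i)$, set $g(x):=M^{-1}\sum_{i\le M}A_i\mathbf 1_{\{|\xi_i|\le3\}}\cos(\xi_i\cdot x)$. Since $\cG[\cos(\xi\cdot x)]=(r+|\xi|^2/2)\cos(\xi\cdot x)$, splitting into variance and bias gives
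\[
\bE\big[\|g-g^*\|_0^2+\|\cG[g-g^*]\|_0^2\big]\le C/M+Ce^{-cd}.
\]
Let $M$ be a large multiple of $d^3$. By \eqref{eq:stab} and Lemma~\ref{lem:explicit}, some realization satisfies $\|u_g-\bar u\|_0\le c_2d^{-3/2}$. Then \eqref{eq:norms} and \eqref{eq:high} yield
\[
\|u_g-f\|_\ell\ge cK^{\ell/2}\|\Pi(u_g-f)\|_0\ge c\,d^{-(3-\ell)/2}.
\]
Let $g_d$ be $g$ divided by a constant, so that $\sum_i|\beta_i|\le1/27$. It satisfies Assumption~\ref{as:g} with the directions $\xi_i/3$ and with multiples of $\cos3z$ as profiles. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Since $\fC^n(\psi)\subset\fR^n$, Theorem~\ref{thm:upper} gives both upper bounds, and it suffices to prove the lower bound for $\fR^n$. Let $d':=\lceil C_2\log n\rceil$, with $C_2=C_2(T,r)$ so large that Theorem~\ref{thm:lower} applies to $n$ and $d'$. For $d\ge d'$, regard $g_{d'}$ as an element of $\cB_d$. The solution of \eqref{eq:pen} in $d'$ variables also solves it in $d$ variables. By Lemma~\ref{lem:pen}, the value function is therefore the same as in dimension $d'$.

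Averaging over the last $d-d'$ coordinates maps ridge functions to ridge functions, fixes $u_{g_{d'}}$, and does not increase $\|\cdot\|_\ell$. Hence every $f\in\fR^n$ satisfies
\begin{equation}\label{eq:embedded}
\|u_{g_{d'}}-f\|_\ell\ge c\,(d')^{-(3-\ell)/2}\ge c(\log n)^{-(3-\ell)/2}.
\end{equation}
This is the required lower bound. \qed

\subsection{Proof of Theorem \ref{thm:puts}}\label{pf:puts}

Substitute $s=T-t$ and $x=x_0+b(T-t)+\sigma y$. This map is affine and invertible, so it preserves $\fC^n(\psi)$. It turns the pricing error into $\|\cdot\|_0$ and $V_G$ into $u_g$, where
\[
g(t,y)=\sum_i\beta_i\,\chi\big(\sigma^\top a_i\cdot y+(T-t)\,a_i\cdot b+a_i\cdot x_0-k_i\big).
\]
The function $\chi$ is bounded and Lipschitz. Mollifying it at scale $\epsilon\le1$ gives an obstacle $g_\epsilon$ with $|g-g_\epsilon|\le\epsilon$ and $c\epsilon^2g_\epsilon\in\cB_d$. Theorem~\ref{thm:upper} then yields $\cE_n\le\epsilon+C\epsilon^{-2}(\log n)^{-3/2}$. The choice $\epsilon=(\log n)^{-1/2}$ proves the upper bound.

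For the lower bound, take $d'$ as in Section~\ref{pf:main} and $d>d'$. Place the obstacle $g_{d'}$ on a $d'$-dimensional subspace orthogonal to $\sigma^{-1}b$. Write $\xi_i=|\xi_i|\omega_i$ with unit vectors $\omega_i$ in this subspace. Then $a_i:=(\sigma^\top)^{-1}\omega_i$ satisfies $|\sigma^\top a_i|=1$ and $a_i\cdot b=0$.

Fix $\vartheta\in C_c^\infty(-2,2)$ with $\vartheta=1$ on $[-1,1]$. For $L\ge1$, replace the profile $\cos(|\xi_i|z)$ by $\phi_i(z):=\vartheta(z/L)\cos(|\xi_i|z)$. By \eqref{eq:stab} and the one-dimensional Gaussian tail bound, this changes the value function by at most $Ce^{-cL^2}$ in $\|\cdot\|_0$. With $L=C\sqrt{\log d'}$, the change is at most a quarter of the first lower bound in \eqref{eq:embedded} for $\ell=0$.

Since $\chi''-\chi'$ is the Dirac mass at zero,
\[
\phi_i(z)=\int\chi(z-k)\,(\phi_i''-\phi_i')(k)\,dk,\qquad\int|\phi_i''-\phi_i'|\,dk\le CL .
\]
Riemann sums of this integral converge uniformly in $z$. So the modified obstacle, divided by $CL$, is a uniform limit of payoffs from $\cP$. We conclude that $\cE_n\ge cL^{-1}(d')^{-3/2}$, which is the stated bound. \qed

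\section{Conclusions}\label{sec:concl}

For obstacles of Barron type, networks with one hidden layer approximate the solution of \eqref{eq:VI} at a rate that does not depend on the dimension. In $H^{0,1}$ the worst-case rate is exactly $1/\log n$, whereas $n$ ridge functions give $O(n^{-1/2})$ for the linear equation. The loss comes from early exercise and occurs already for a time-independent cosine network of polynomial size. For portfolios of puts, whose payoffs have kinks, we have shown that the rate is logarithmic but have not found its exponent. Our proofs use constant coefficients and Gaussian weights. They do not cover variable coefficients or bounded domains, and the lower bounds do not apply to deeper networks.

\end{document}
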